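# Loss and Creation of Edges under the Total Variation of the Normal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total variation of the normal vector field is a prior for shapes in 3D, modeled on the edge preserving total variation of images. It is investigated which edges its minimizers can have when the loss function is Lipschitz with respect to volume. Under a tangential regularity assumption, an edge of a piecewise smooth minimizer carries negative Gaussian curvature wherever it is curved, and it is straight if both adjacent faces have bounded curvature. Convex minimizers have no edges at all: their normal is continuous and of class $W^{1,1}$. An exponentially small lower bound for the rounding scale is derived, whose rate is optimal under minimality with respect to inward convex perturbations. Negatively curved edges do occur. An explicit calibration shows that a neck with a circular edge of small angle solves an inpainting problem with smooth data, which has no smooth solution.

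## 1. Introduction

Total variation (TV) regularization owes its place in imaging to its treatment of discontinuities (Rudin, Osher, Fatemi, 1992). With an $L^1$ fidelity term and a small weight, the characteristic function of a smooth bounded set is recovered exactly (Chan, Esedoglu, 2005). With a quadratic fidelity term and bounded BV data, no new jumps are created (Caselles, Chambolle, Novaga, 2007).

Bergmann et al. (2019a, 2019b) transferred this prior to shapes $\Omega\subset\mathbb R^3$ with boundary $\Gamma$ and outer unit normal $n$. Their definitions for smooth and for piecewise flat surfaces combine to the *total variation of the normal*

$$
\mathrm{TV}(\Omega)=|n|_{TV(\Gamma)}:=\int_\Gamma (k_1^2+k_2^2)^{1/2}\,ds+\sum_{\text{edges }\gamma}\int_\gamma\theta\,dt. \tag{1.1}
$$

Here $k_1,k_2$ are the principal curvatures, $t$ is arc length, and $\theta$ is the angle between the two normals at an edge. The prior is used in problems of the form

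$$
\text{Minimize}\quad \ell(\Omega)+\beta\,\mathrm{TV}(\Omega) \tag{1.2}
$$

with $\beta>0$. We assume throughout that the loss function satisfies

$$
|\ell(\Omega)-\ell(\Omega')|\le M\,|\Omega\triangle\Omega'|. \tag{1.3}
$$

This covers denoising, where $\ell(\Omega)=|\Omega\triangle\Omega_0|$. It also covers inpainting, where $\ell=0$ and $\Omega$ is prescribed outside a given region.

On meshes of fixed connectivity, the prior reproduces sharp features very well. In this paper we remove the mesh and ask: *which edges can a solution of (1.2) have?* The answer differs from the one in imaging in three respects.

1. Curved edges are subject to a sign condition. If an edge of a minimizer is tangentially regular (Definition 3.1), then it is saddle shaped wherever it is curved. If, in addition, both adjacent faces have bounded curvature, then it is straight. Thus the rim of a cylinder and the intersection circle of two balls are not recovered for any $\beta>0$; see Theorem 3.3.

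2. Convex minimizers lose even their straight edges. Without any a priori regularity, their normal is continuous and its derivative belongs to $L\log^2L$. For shapes in the unit ball, the normal needs a distance of at least $\frac13\exp(-23\sqrt{M/\beta})$ to turn by one radian. The rate is optimal under the one-sided minimality which the proof uses; see Theorem 4.3 and Proposition 4.5.

3. The prior can create an edge. For every small angle, a neck with a circular saddle edge of that angle is a global minimizer of an inpainting problem with smooth data. Every competitor without edges is strictly worse; see Theorem 5.3.

We proceed as follows. Section 2 fixes the classes of shapes and reviews related work. Sections 3, 4 and 5 treat the three items in turn. Some formulas for vector fields on the sphere are derived in Appendix A.

## 2. Total Variation of the Normal for Nonsmooth Shapes

### 2.1. Preliminaries

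We write $S=D_\Gamma n$ for the shape operator, $|S|=(k_1^2+k_2^2)^{1/2}$ for its Frobenius norm, $H=k_1+k_2$ and $K=k_1k_2$.

A *piecewise smooth shape* is a bounded Lipschitz domain whose boundary consists of finitely many faces, meeting only along their boundaries. Each face is a compact $C^1$ surface bounded by finitely many smooth arcs, the edges. Its normal is locally Lipschitz in the interior, with integrable derivative. The curvature of a face may thus blow up at an edge.

We call such a shape *$\Lambda$-minimal* if

$$
\mathrm{TV}(\Omega)\le \mathrm{TV}(\Omega')+\Lambda\,|\Omega\triangle\Omega'| \tag{2.1}
$$

holds for all piecewise smooth $\Omega'$ with $|\Omega\triangle\Omega'|$ sufficiently small. By (1.3), every minimizer of (1.2) in this class, even a local one with respect to volume, is $\Lambda$-minimal with $\Lambda=M/\beta$.

### 2.2. Convex Shapes

A *convex shape* is a nonempty, bounded, open convex set. An *ovaloid* is a smooth convex shape with $K>0$. For an arbitrary convex shape, the parallel body $\Omega+B_\varepsilon$ is of class $C^{1,1}$, and we set

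$$
\mathrm{TV}(\Omega):=\lim_{\varepsilon\searrow0}\mathrm{TV}(\Omega+B_\varepsilon). \tag{2.2}
$$

**Lemma 2.1.** *The limit (2.2) exists, agrees with (1.1) on piecewise smooth convex shapes, and is lower semicontinuous under Hausdorff convergence. Every convex shape $\Omega$ is a limit of ovaloids $\Omega_j\subset\Omega$ with $\mathrm{TV}(\Omega_j)\to\mathrm{TV}(\Omega)$.*

*Proof.* For convex shapes of class $C^{1,1}$, the area formula gives

$$
\mathrm{TV}(\Omega+B_\varepsilon)=\int_\Gamma\big((k_1+\varepsilon K)^2+(k_2+\varepsilon K)^2\big)^{1/2}\,ds .
$$

Hence $0\le \mathrm{TV}(\Omega+B_\varepsilon)-\mathrm{TV}(\Omega)\le4\sqrt2\,\pi\varepsilon$. Consequently the limit exists, and this estimate extends to all convex shapes.

If $\Omega$ is piecewise smooth, the same formula applies over each face. The tube over an edge contributes $\int_\gamma\theta\,dt+O(\varepsilon)$, and the vertices contribute $O(\varepsilon)$.

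If $\Omega_j\to\Omega$ and $\varepsilon$ is fixed, local graphs of $\partial(\Omega_j+B_\varepsilon)$ converge in $C^1$ and weakly-$*$ in $W^{2,\infty}$. The integrand is convex in the second derivatives. Together with the estimate above, this yields lower semicontinuity.

It suffices to prove the last claim for shapes of class $C^{1,1}$ containing the origin. Mollify the gauge function over the rotation group and add $\delta|x|$. The results are gauge functions of ovaloids, and they converge in $C^1\cap W^{2,1}$ on the unit sphere. A slight contraction places these ovaloids inside $\Omega$. ∎

We call a convex shape *inner $\Lambda$-minimal* if (2.1) holds for all ovaloids $\Omega'\subset\Omega$ with $|\Omega\setminus\Omega'|$ sufficiently small. Every convex solution of (1.2) has this property with $\Lambda=M/\beta$, provided that these ovaloids are admissible.

### 2.3. Comparison with Prior Work

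Bergmann et al. (2019a) showed that spheres are stationary for (1.1) at fixed area and conjectured that they are minimizers. Since $|H|\le\sqrt2\,|S|$, this now follows for embedded surfaces from the Minkowski inequality for $\int|H|\,ds$; see Li, Li (2026) and Luo, Wei (2026).

The evidence on edges has been numerical. Bergmann et al. (2019b) and Baumgärtner et al. (2020) recover sharp features on meshes. The latter also observe that cutting off a corner of a cube lowers the functional. A closely related energy for image graphs is studied by Su (2026). We are not aware of earlier results on the edges of minimizers of (1.2) without a mesh.

For higher order priors in imaging, Valkonen (2014) and Chambolle, Łasica (2023) analyze jumps of the solution. Edges correspond instead to jumps of its gradient. The linearization of (1.1) at a plane is one of the Hessian–Schatten variations studied by Ambrosio et al. (2022).

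Inner minimality is modeled on Lamboley, Prunier (2022), who prove $C^{1,1}$ regularity when the prior is the perimeter. A small rounding of a straight edge reduces the perimeter, but it leaves the total curvature of each cross section unchanged. Our argument therefore has to be global. Even a bound on $K$ does not imply $W^{2,1}$ regularity of a convex surface (Mooney, 2016).

We borrow three general ideas. Testing minimality along an auxiliary flow is the flow interchange technique of Matthes, McCann, Savaré (2009). Logarithmic weights are used for first order problems of linear growth by Bildhauer (2002). Our calibration, in the spirit of Harvey, Lawson (1982), uses test fields which depend on position and normal, as in Hutchinson (1986).

## 3. Necessary Conditions at an Edge

Let $\gamma$ be an open arc of an edge with $0<\theta<\pi$, parametrized by arc length. Let $\eta_\pm$ be the unit conormals pointing into the two faces. By the Gauss–Bonnet formula, the Gaussian curvature concentrated on $\gamma$ has the density

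$$
K_\gamma:=\gamma''\cdot(\eta_++\eta_-).
$$

It is positive on the rim of a cylinder and negative on the rim of a drilled hole. We speak of a *saddle edge* if $K_\gamma<0$.

### 3.1. Expansion near an Edge

Choose orthonormal normal fields $N_1,N_2$ along $\gamma$ with $N_i'=-\kappa_i\gamma'$, so that $\gamma''=\kappa_1N_1+\kappa_2N_2$. This frame may be rotated by any constant angle. Whenever $-N_2(t_0)$ lies in the open sector spanned by $\eta_\pm(t_0)$, the surface is parametrized near $\gamma(t_0)$ by

$$
X(t,y)=\gamma(t)+y\,N_1(t)+u(t,y)\,N_2(t),\qquad u(t,0)=0. \tag{3.1}
$$

The one-sided slopes $a_\pm(t):=u_y(t,0\pm)$ satisfy $a_->a_+$. It does not matter on which side $\Omega$ lies, and in this section we orient $n$ by $n\cdot N_2>0$.

**Definition 3.1.** The arc $\gamma$ is *tangentially regular* if, in every chart (3.1), $u$ is smooth for small $y\ne0$, and $u_{ty}$ and $u_{tty}$ are locally bounded up to $y=0$.

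This holds if the faces are smooth up to the edge. It also holds for circular edges of surfaces of revolution which are smooth off the edge, since then $u$ does not depend on $t$. No bound on $u_{yy}$ is imposed beyond integrability.

Fix a small interval $I\ni t_0$ and put $\Sigma_\varepsilon=I\times(-\varepsilon,\varepsilon)$. We consider piecewise smooth surfaces (3.1) over $\Sigma_\varepsilon$, with a function $v$ in place of $u$ and a single edge at $y=0$. We do not require $v(t,0)=0$, but we assume, uniformly in $\varepsilon$,

$$
|v|+|v_t|\le C\varepsilon,\qquad |v_y|+|v_{ty}|+|v_{tt}|+\|v_{yy}\|_{L^1}\le C,\qquad v_y(t,0-)-v_y(t,0+)\ge\tfrac1C. \tag{3.2}
$$

With $J=1-\kappa_1y-\kappa_2v$ we have $X_t=J\gamma'+v_tN_2$ and $X_y=N_1+v_yN_2$. The area element $W$ and the normal are given by

$$
W^2=J^2(1+v_y^2)+v_t^2,\qquad Wn=-v_t\gamma'+J(N_2-v_yN_1).
$$

As a bilinear form, $WS=-Jv_{yy}\,dy^2+B$, where $B$ is bounded and has only $dt^2$ and $dt\,dy$ components. We define

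$$
k:=-\frac{Jv_{yy}}{1+v_y^2},\qquad \mathcal X[v]:=(k^2+|B|^2)^{1/2}-k\ \ge 0,\qquad L(a):=(\kappa_1+\kappa_2a)\arctan a .
$$

**Lemma 3.2.** *Under (3.2), the total variation of the normal over $\Sigma_\varepsilon$ equals*

$$
-\int_I\big[J\arctan v_y\big]_{y=-\varepsilon}^{y=\varepsilon}\,dt+\iint_{\Sigma_\varepsilon}\big(\mathcal X[v]-L(v_y)\big)\,dy\,dt+O(\varepsilon^2).
$$

*Proof.* In the induced metric, $|dy|^2=(1+v_y^2)^{-1}+O(\varepsilon^2)$ and $\langle dt,dy\rangle=O(\varepsilon)$. Therefore

$$
W|S|=(k^2+|B|^2)^{1/2}+O(\varepsilon+\varepsilon^2|v_{yy}|).
$$

Put $\psi=-\arctan v_y$, so that $k=J\psi_y$. The edge has length element $J+O(\varepsilon^2)$, and its angle is the jump of $\psi$ up to $O(\varepsilon^2)$. The total is thus

$$
\iint\mathcal X[v]+\int_I\int_{-\varepsilon}^{\varepsilon} J\,d\psi\,dt+O(\varepsilon^2),
$$

where $d\psi$ includes the jump. Integrate by parts in $y$ and use $\psi J_y=L(v_y)$. ∎

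### 3.2. The Sign Condition

**Theorem 3.3.** *Let $\gamma$ be a tangentially regular arc of an edge of a $\Lambda$-minimal shape, with $0<\theta<\pi$.*

1. *At every point of $\gamma$, either $\gamma''=0$ or $K_\gamma<0$.*
2. *If an adjacent face has bounded curvature near $\gamma$, then its normal is constant along $\gamma$. If both faces have bounded curvature, then $\gamma$ is a straight segment.*

*Only competitors which differ from $\Omega$ in an arbitrarily small neighborhood of $\gamma$ are needed.*

*Proof.* Let $\chi$ be smooth, with $0<\chi\le1$ in the open interval $I$ and $\chi=0$ outside. Fix a small $\delta>0$. For $0\le\pm y\le\varepsilon$, let $P(t,\cdot)$ be the quadratic polynomial which has the value and slope of $u(t,\cdot)$ at $y=\pm\varepsilon$ and the value $-\delta\varepsilon$ at $y=0$.

Since $u$ is $C^1$ on each side, $P_{yy}=-2(\delta+o(1))/\varepsilon$ uniformly as $\varepsilon\to0$. For small $\varepsilon$ we thus have

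$$
P_{yy}\le-\delta/\varepsilon,\qquad |P_y-u_y|\le3\delta,\qquad |P-u|\le3\delta\varepsilon .
$$

Our competitor is $\tilde u=u+\chi(P-u)$ on $\Sigma_\varepsilon$. By tangential regularity, $u$ and $\tilde u$ satisfy (3.2). The volume between their graphs is $O(\varepsilon^2)$, and their boundary terms in Lemma 3.2 agree. We compare the two remaining terms. Tildes mark quantities which belong to $\tilde u$.

**First Term.** Let $k^-=\max\{-k,0\}$, and note that $2k^-\le\mathcal X[u]$. We have

$$
\tilde k=(1-\chi)\,\frac{\tilde J(1+u_y^2)}{J(1+\tilde u_y^2)}\,k-\chi\,\frac{\tilde JP_{yy}}{1+\tilde u_y^2}.
$$

The first fraction is at most $1+C\chi\delta$. For small $\delta$ it follows that $\tilde k\ge-(1-\chi/2)\,k^-+\chi\delta/(C\varepsilon)$. The function $\xi\mapsto(\xi^2+|\tilde B|^2)^{1/2}-\xi$ is nonincreasing and 2-Lipschitz. Hence

$$
\mathcal X[\tilde u]\le(1-\chi/2)\,\mathcal X[u]+C\min\{1,\varepsilon/(\chi\delta)\}.
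$$

By dominated convergence in $t$, the last summand has integral $o(\varepsilon)$ over $\Sigma_\varepsilon$.

**Second Term.** The integral of $\tilde u_y-u_y$ over $0<\pm y<\varepsilon$ is $\pm\chi\delta\varepsilon$. Taylor's formula gives

$$
-\iint\big(L(\tilde u_y)-L(u_y)\big)=\delta\varepsilon\int_I\chi\,\big(L'(a_-)-L'(a_+)\big)\,dt+O(\delta^2\varepsilon)+o(\varepsilon).
$$

We insert both results into (2.1) and divide by $\varepsilon$. For all small $\delta$ this yields

$$
0\le\limsup_{\varepsilon\to0}\frac1{2\varepsilon}\iint_{\Sigma_\varepsilon}\chi\,\mathcal X[u]\le\delta\int_I\chi\,\big(L'(a_-)-L'(a_+)\big)\,dt+C\delta^2. \tag{3.3}
$$

**Claim 1.** Divide (3.3) by $\delta$, let $\delta\to0$, and shrink $I$. We obtain $L'(a_-)\ge L'(a_+)$ at $t_0$. At this point, write $a_\mp=\tan(\vartheta\pm\theta/2)$ and

$$
(\kappa_1,\kappa_2)=\kappa_\parallel(\cos\vartheta,\sin\vartheta)+\kappa_\perp(-\sin\vartheta,\cos\vartheta).
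$$

The numbers $\kappa_\parallel,\kappa_\perp$ do not change when the frame is rotated, and $K_\gamma=-2\kappa_\perp\sin(\theta/2)$. Since $L'(\tan\tau)=\kappa_2\tau+\kappa_1\cos^2\tau+\kappa_2\sin\tau\cos\tau$, our inequality reads

$$
(\theta+\sin\theta)\,\kappa_\perp\cos\vartheta+(\theta-\sin\theta)\,\kappa_\parallel\sin\vartheta\ge0 .
$$

Every $|\vartheta|<(\pi-\theta)/2$ is realized by some chart. Hence

$$
(\theta+\sin\theta)\,\kappa_\perp\ge(\theta-\sin\theta)\cot(\theta/2)\,|\kappa_\parallel| ,
$$

and $\kappa_\perp>0$ unless $\gamma''(t_0)=0$.

**Claim 2.** Letting $\delta\to0$ in (3.3) shows that the upper limit vanishes. Suppose that the face $y>0$ has bounded curvature. Then $k$ is bounded there, and $|\partial_tn|^2\le C|B|^2\le C\,\mathcal X[u]$. Consequently $\int_I\chi\,|\partial_tn(t,y_j)|^2\,dt\to0$ for some sequence $y_j\searrow0$. The uniform limit $n(\cdot,0+)$ is therefore constant. If both normals are constant, so is their common perpendicular $\gamma'$. ∎

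## 4. Analysis of Convex Minimizers

Theorem 3.3 leaves room for straight edges. We now exclude them for convex shapes.

### 4.1. Dissipation along Mean Curvature Flow

For an ovaloid put $\sigma=S/|S|$ and

$$
\mathcal D:=\int_\Gamma|S|\,\big(|\nabla\sigma|^2+2K\big)\,ds ,
$$

where $\nabla$ is the covariant derivative.

**Lemma 4.1.** *Every inner $\Lambda$-minimal convex shape $\Omega\subset B_R$ is a Hausdorff limit of ovaloids $\Omega_j\subset\Omega$ with $\limsup_j\mathcal D(\Omega_j)\le8\pi\Lambda R$.*

*Proof.* By Huisken (1984), an ovaloid moving with velocity $-Hn$ remains an ovaloid until it shrinks to a point. Along this flow,

$$
\partial_t|S|^2=\Delta|S|^2-2|\nabla S|^2+2|S|^4,\qquad\partial_t\,ds=-H^2\,ds .
$$

Since $|\nabla S|^2=|\nabla|S||^2+|S|^2|\nabla\sigma|^2$ and $H^2-|S|^2=2K$, we find $\frac d{dt}\mathrm{TV}=-\mathcal D$. By Minkowski's formula, the volume decreases at the rate $\int H\,ds=2\int K\,x\cdot n\,ds\le8\pi R$.

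Given a small $\tau>0$, Lemma 2.1 provides an ovaloid $\Omega(0)\subset\Omega$ with $\mathrm{TV}(\Omega(0))\le\mathrm{TV}(\Omega)+\tau^2$ and $|\Omega\setminus\Omega(0)|\le\tau^2$. It contains a ball independent of $\tau$. By the comparison principle, its flow $\Omega(t)$ exists up to time $\tau$. Applying (2.1) to $\Omega(\tau)$ gives

$$
\int_0^\tau\mathcal D(\Omega(t))\,dt=\mathrm{TV}(\Omega(0))-\mathrm{TV}(\Omega(\tau))\le\tau^2+\Lambda(\tau^2+8\pi R\tau).
$$

Select a time at which $\mathcal D$ does not exceed its mean, and let $\tau\to0$. ∎

### 4.2. Regularity

**Lemma 4.2.** *Let $\Omega\subset B_R$ be an ovaloid and $\lambda=\log_+(R|S|)$. Then*

$$
\int_\Gamma|S|\,\lambda^2\,ds\le10R^2\mathcal D .
$$

*If the normals at $x,y\in\Gamma$ form the angle $\theta>0$, then*

$$
|x-y|\ge\tfrac13R\,\theta\exp\big(-\sqrt{20R\mathcal D/\theta}\,\big).
$$

*Proof.* Put $\mathcal I=\int|S|\lambda^2\,ds$. The tensor $T=H\,\mathrm{id}-S$ is divergence free by the Codazzi equations, and $TS=K\,\mathrm{id}$.

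Write $T=|S|\,\hat\sigma$ with $\hat\sigma=(\operatorname{trace}\sigma)\,\mathrm{id}-\sigma$. Then $T\nabla\log|S|=-|S|\operatorname{div}\hat\sigma$ and $|\operatorname{div}\hat\sigma|\le\sqrt2\,|\nabla\sigma|$. The Cauchy–Schwarz inequality and the bound $\lambda^2\le R|S|$ give

$$
\int_\Gamma|T\nabla\lambda^2|\,ds\le2\sqrt{2\,\mathcal I\mathcal D},\qquad 2\int_\Gamma\lambda^2K\,ds\le R\mathcal D. \tag{4.1}
$$

**First Estimate.** Center $B_R$ at the origin and let $x^{\rm tan}$ be the tangential part of the position vector. Then

$$
\operatorname{div}_\Gamma(\lambda^2\,Tx^{\rm tan})=\lambda^2(H-2K\,x\cdot n)+x\cdot T\nabla\lambda^2 .
$$

We integrate and use $H\ge|S|$ together with (4.1). This yields

$$
\mathcal I\le R^2\mathcal D+2R\sqrt{2\,\mathcal I\mathcal D}\le5R^2\mathcal D+\mathcal I/2 .
$$

**Second Estimate.** Let $e$ be a unit vector orthogonal to $n(x)$ and $n(y)$. We integrate

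$$
\operatorname{div}_\Gamma(\lambda^2\,Te^{\rm tan})=-2\lambda^2K\,e\cdot n+e\cdot T\nabla\lambda^2
$$

over $\{n\cdot e>0\}$. On the boundary curve $\{n\cdot e=0\}$ the outer conormal is $\nu=-Se/|Se|$, so $Te\cdot\nu=-K/|Se|$. The number $K/|Se|$ is also the speed at which $n$ turns along this curve. We parametrize the curve as $p(\vartheta)$ by the angle of its normal $n(\vartheta)$ and obtain

$$
\int_{-\pi}^{\pi}\lambda^2\,d\vartheta\le R\mathcal D+2\sqrt{2\,\mathcal I\mathcal D}\le10R\mathcal D. \tag{4.2}
$$

Let $x$ and $y$ correspond to $\vartheta=\pm\theta/2$. The velocity $p'=S^{-1}n'$ is a combination of $e$ and $n'$. Its component along $n'$ is at least $1/|S|\ge R\exp(-\lambda)$. Projecting onto $n'(0)$, we get

$$
|x-y|\ge R\int_{-\theta/2}^{\theta/2}\exp(-\lambda)\cos\vartheta\,d\vartheta\ge\frac R{\sqrt2}\int_{-\theta/4}^{\theta/4}\exp(-\lambda)\,d\vartheta .
$$

By (4.2), the mean of $\lambda$ over the last interval is at most $\sqrt{20R\mathcal D/\theta}$. Jensen's inequality completes the proof. ∎

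**Theorem 4.3.** *Let $\Omega\subset B_R$ be an inner $\Lambda$-minimal convex shape. Then $\Gamma$ is of class $C^1$, its normal belongs to $W^{1,1}(\Gamma)$, and*

$$
\int_\Gamma|S|\,\log_+^2(R|S|)\,ds\le80\pi\Lambda R^3. \tag{4.3}
$$

*If the normals at $x,y\in\Gamma$ form the angle $\theta>0$, then*

$$
|x-y|\ge\tfrac13R\,\theta\,\exp\big(-23R\sqrt{\Lambda/\theta}\,\big). \tag{4.4}
$$

*Proof.* Take the ovaloids of Lemma 4.1 and write them locally as graphs of convex functions $u_j\to u$ with uniformly bounded gradients. By Lemma 4.2, their normals are equicontinuous. Hence $u_j\to u$ in $C^1$, and (4.4) follows from $\sqrt{160\pi}<23$.

The function $\xi\mapsto\xi\log_+^2(R\xi)$ is convex, nondecreasing and superlinear. By Lemma 4.2 and the de la Vallée Poussin criterion, $D^2u_j\to D^2u$ weakly in $L^1$. Thus $u\in W^{2,1}$, and (4.3) follows by weak lower semicontinuity. ∎

In particular, the derivative of the normal has neither a jump part nor a Cantor part. By (4.4), the normal has the modulus of continuity $O(|\log|x-y||^{-2})$.

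**Corollary 4.4.** *Let $\Omega_0\subset B_R$ be a convex shape and $0<\beta<|\Omega_0|/\mathrm{TV}(\Omega_0)$. Then $|\Omega\triangle\Omega_0|+\beta\,\mathrm{TV}(\Omega)$ has a minimizer among the convex shapes in $B_R$. Every minimizer satisfies the conclusions of Theorem 4.3 with $\Lambda=1/\beta$. If $\partial\Omega_0$ is not $C^1$, then $\Omega_0$ is not a local minimizer for any $\beta>0$.*

*Proof.* The infimum is less than $|\Omega_0|$, so the volumes along a minimizing sequence stay away from zero. Existence follows from Blaschke's selection theorem and Lemma 2.1. The rest follows from Theorem 4.3. ∎

### 4.3. Optimality of the Exponential Rate

The bound (4.4) allows a rounding far below any practical mesh size. Under the hypothesis of Theorem 4.3, such roundings really occur.

**Proposition 4.5.** *There is $c_0>0$ with the following property. For every large $\Lambda$, the unit ball contains an inner $\Lambda$-minimal ovaloid with two boundary points at distance at most $\exp(-c_0\sqrt\Lambda)$ whose normals form an angle greater than $1$.*

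*Proof.* For small $\varepsilon>0$ consider

$$
\Omega_\varepsilon=\{x\in(-1,1)^2\times\mathbb R:\ (1-x_1^2)(1-x_2^2)>\varepsilon\cosh x_3\}.
$$

Taking logarithms exhibits $\Omega_\varepsilon$ as a sublevel set of a function with positive definite Hessian. It is therefore an ovaloid. It lies in $B_R$ with $R=3+\log(1/\varepsilon)$.

Consider the boundary point with $x_1,x_2>0$, $x_3=0$ and $(1-x_1^2,1-x_2^2)=(2\sqrt\varepsilon,\sqrt\varepsilon/2)$, together with its mirror image in the plane $x_1=x_2$. Their distance is at most $2\sqrt\varepsilon\le9\exp(-R/2)$. The angle between their normals tends to $\arccos(8/17)>1$.

It suffices to show that $\Omega_\varepsilon$ is inner $\Lambda_0$-minimal with $\Lambda_0$ independent of $\varepsilon$. Indeed, $\Omega_\varepsilon/R$ is then inner $\Lambda_0R^2$-minimal.

**Reduction to the Shape Derivative.** Write the shape derivative as $d\,\mathrm{TV}(\Omega_\varepsilon)[V]=\int G_\varepsilon\,V\cdot n\,ds$. For an ovaloid with support function $h$ we have

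$$
\mathrm{TV}=\int_{\mathcal S^2}|\nabla^2h+h\,\mathrm{id}| ,
$$

which is convex in $h$. Let $h$ and $h'\le h$ be the support functions of $\Omega_\varepsilon$ and of an ovaloid $\Omega'\subset\Omega_\varepsilon$. Then

$$
\mathrm{TV}(\Omega_\varepsilon)-\mathrm{TV}(\Omega')\le\int_{\partial\Omega_\varepsilon} G_\varepsilon\,(h-h')(n)\,ds\le3\,\|G_\varepsilon\|_\infty\,|\Omega_\varepsilon\setminus\Omega'| .
$$

Here we used that $\frac13\int h(n)\,ds=|\Omega_\varepsilon|$, while the mixed volume $\frac13\int h'(n)\,ds$ is at least $|\Omega'|$ by monotonicity (Schneider, 2014, Section 5.1). It remains to bound $G_\varepsilon$ uniformly.

**The Two Ends.** Where $1-x_1^2$ and $1-x_2^2$ are both at least $1/2$, vertical translates of the surface converge smoothly to $\pm x_3=\log(1-x_1^2)+\log(1-x_2^2)$. These limits have $S\neq0$, so $G_\varepsilon$ stays bounded.

**The Sides.** By symmetry we may assume $x_1>0$ and $1-x_1^2\le\min\{1-x_2^2,1/2\}$. Put

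$$
(y,z)=(x_2,x_3),\qquad \eta=1-y^2,\qquad s=\frac{\varepsilon\cosh z}{\eta}\le\frac12,\qquad v=\frac s\eta\le1 .
$$

The surface is the graph $x_1=1-u$ with $u=U(s):=1-\sqrt{1-s}$.

Let $\mathcal B$ be the algebra of functions $F(y,\tanh z,s,v)$, where $F$ is independent of $\varepsilon$ and smooth near $[-1,1]^2\times[0,\frac12]\times[0,1]$. Each of its elements is bounded uniformly in $\varepsilon$. It is invariant under $\partial_z$ and under $\eta\,\partial_y$, because $\eta s_y=2ys$ and $\eta v_y=4yv$. We compute

$$
\begin{gathered}
u_y=2yvU',\qquad u_z=\eta vU'\tanh z,\qquad u_{yy}=\frac v\eta\big[(2+6y^2)U'+4y^2sU''\big],\\
u_{yz}=2yv\,(U'+sU'')\tanh z,\qquad u_{zz}=\eta v\,(U'+sU''\tanh^2z).
\end{gathered}
$$

The square bracket is at least $1$. Hence $u_y\in\mathcal B$, $u_{yy}\in\eta^{-1}\mathcal B$, and the components of

$$
\mu:=(u_z,\ u_{yz}/u_{yy},\ u_{zz}/u_{yy})
$$

lie in $\eta\mathcal B$. For a graph with $u_{yy}>0$, the integrand of TV with respect to $dy\,dz$ is

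$$
\Big(\operatorname{trace}\big[\big((\mathrm{id}+\nabla u\nabla u^\top)^{-1}D^2u\big)^2\big]\Big)^{1/2}=\frac{u_{yy}}{1+u_y^2}+u_{yy}\,Q(u_y,\mu),
$$

where $Q(p,\mu)$ is smooth and vanishes to second order at $\mu=0$. The first summand is a $y$-derivative and has no first variation. Up to sign, $G_\varepsilon$ is therefore the Euler–Lagrange expression

$$
\partial_y^2\big(Q-\mu_2Q_{\mu_2}-\mu_3Q_{\mu_3}\big)+\partial_y\partial_zQ_{\mu_2}+\partial_z^2Q_{\mu_3}-\partial_y(u_{yy}Q_p)-\partial_z(u_{yy}Q_{\mu_1}).
$$

By Taylor's formula, $Q,Q_p\in\eta^2\mathcal B$ and $Q_{\mu_i}\in\eta\mathcal B$. Since $\partial_y$ maps $\eta^j\mathcal B$ into $\eta^{j-1}\mathcal B$, all five terms belong to $\mathcal B$. ∎

## 5. A Minimizer with a Saddle Edge

By Theorem 3.3, a curved, tangentially regular edge of a minimizer must be a saddle edge next to which the curvature blows up. We now construct one. We use cylindrical coordinates $(r,\varphi,z)$ with the frame $e_r,e_\varphi,e_z$. Off the axis, we write unit vectors as

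$$
n=\cos\omega\,(\cos\psi\,e_r+\sin\psi\,e_z)+\sin\omega\,e_\varphi,\qquad|\omega|\le\pi/2. \tag{5.1}
$$

The vectors $\xi_1=\partial_\psi n/\cos\omega$ and $\xi_2=\partial_\omega n$ form an orthonormal basis of the tangent plane of the sphere $\mathcal S^2$ at $n$.

### 5.1. The Neck

Let $\alpha>0$ be small, $\alpha_1=\frac54\alpha$ and $c=\alpha\tan\alpha$. On $|\psi|\le\alpha_1$ define $w$ and $q$ by

$$
w'=(1-q^2)^{1/2},\qquad q=(w\tan\psi-c)_+,\qquad w(0)=0 .
$$

Then $w$ is odd and $q$ is even. On $[-\alpha,\alpha]$ we have $w=\psi$ and $q=0$. On $[\alpha,\alpha_1]$ we have $q=\psi^2-\alpha^2+O(\alpha^4)$ and $q'=2\psi+O(\alpha^3)$. On the latter interval we solve

$$
\frac{dr}{d\psi}=\frac{rq}{w'}\tan\psi,\qquad\frac{dz}{d\psi}=-\frac{rq}{w'},\qquad(r,z)(\alpha)=(1,0).
$$

With $z_1:=-z(\alpha_1)>0$, this curve is a graph $r=\rho(z)$ over $[-z_1,0]$ with $\rho'=-\tan\psi$. Extend $\rho$ to an even function, which is convex.

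Let $\Omega_\alpha$ be a bounded solid of revolution which equals $\{r<\rho(z)\}$ in the slab $\{|z|<z_1\}$ and is smooth away from the circle $\{r=1,z=0\}$. In the slab, its normal has $\omega=0$. Moreover, $\psi\in(\alpha,\alpha_1)$ on the lower face and $-\psi\in(\alpha,\alpha_1)$ on the upper face. In the basis $\xi_1,\xi_2$ the shape operator is

$$
S=\frac{\cos\psi}{rq}\operatorname{diag}(-w',q). \tag{5.2}
$$

The circle is a tangentially regular edge with $\theta=2\alpha$ and $K_\gamma=-2\sin\alpha$. Near it, $|S|$ is of order $|z|^{-1/2}$.

### 5.2. The Calibration

We define a $2\pi$-periodic odd function $f$ and a $2\pi$-periodic even function $g$ by

$$
\begin{aligned}
f&=w+c\sin\psi,& g&=c\cos\psi-q&&\text{on }[0,\alpha_1],\\
f&=\big(f(\alpha_1)-\tfrac12(\psi-\alpha_1)\big)_+,& g&=\big(g(\alpha_1)-2\alpha(\psi-\alpha_1)\big)_+&&\text{on }[\alpha_1,\pi].
\end{aligned}
$$

Here $f(\alpha_1)=\frac54\alpha+O(\alpha^3)$ and $g(\alpha_1)=\frac7{16}\alpha^2+O(\alpha^4)$. Both functions are continuous, piecewise smooth, and zero on $[4\alpha,\pi]$. They satisfy

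$$
0\le g\le c,\quad g'\sin\psi\le0,\quad|f|+|g'|\le C\alpha,\quad(c\cos\psi-f')^2+(c\cos\psi-g)^2\le1. \tag{5.3}
$$

For the last inequality, note that the two entries are $-w'$ and $q$ on $|\psi|\le\alpha_1$, and that $|f'|\le1/2$ elsewhere.

**Lemma 5.1.** *For small $\alpha$, the function $m:=c(1+\cos\psi)-f\sin\psi-g\cos\psi$ is nonnegative. In $[-\pi,\pi]$ it vanishes exactly for $\alpha\le|\psi|\le\alpha_1$ and for $|\psi|=\pi$.*

*Proof.* The function is even. On $[0,\alpha_1]$ we have $m=(c-w\tan\psi)_+\cos\psi$. Beyond $\alpha_1$, as long as $g>0$, we have $m'\ge2\alpha-\frac54\alpha-O(\alpha^3)>0$. On the rest of $[\alpha_1,4\alpha]$,

$$
f\sin\psi\le\tfrac98\alpha_1^2+O(\alpha^4)=\tfrac{225}{128}\alpha^2+O(\alpha^4),
$$

whereas $c(1+\cos\psi)=2\alpha^2+O(\alpha^4)$. On $[4\alpha,\pi]$ we have $m=c(1+\cos\psi)$. ∎

Our calibration is the field $\phi(x,n)=a\cos\omega\,\xi_1+b\,\xi_2$ with

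$$
a=c\,(1+\omega\tan\omega)\sin\psi-f\cos^2\omega,\qquad b=c\,\omega\cos\psi-g\sin\omega\cos\omega .
$$

It can be rewritten as

$$
\phi=c\,\omega\,e_z\times n+\cos\omega\,\big[(c\sin\psi-f\cos^2\omega)\,\xi_1-g\sin\omega\,\xi_2\big].
$$

Hence $\phi$ is bounded and, off the axis, locally Lipschitz in $(x,n)$. This includes the poles $n=\pm e_\varphi$, where $\phi=-\frac\pi2c\,e_r$. We also need the continuous nonnegative function

$$
\mathcal M:=\cos\omega\,\big[m\cos^2\omega+c(1+\cos\psi)\sin^2\omega\big].
$$

**Lemma 5.2.** *Let $\alpha$ be small and let $\Omega$ be a piecewise smooth shape. Off the axis,*

$$
|S|\ge\operatorname{div}_\Gamma\big[\phi(x,n(x))\big]-c\,\frac{n\cdot e_r}r+\frac{\mathcal M}r \tag{5.4}
$$

*holds almost everywhere on the faces, and*

$$
\theta\ge\phi(x,n_+)\cdot\eta_++\phi(x,n_-)\cdot\eta_- \tag{5.5}
$$

*holds on the edges. For $\Omega_\alpha$, both are equalities in the slab, and $\mathcal M=0$ there.*

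*Proof.* Let $\mathcal E$ be the symmetric part of the covariant derivative of $\phi(x,\cdot)$ on $\mathcal S^2$. By (A.1),

$$
\begin{aligned}
(\mathcal E_{11},\mathcal E_{22})&=\cos^2\omega\,(c\cos\psi-f',\ c\cos\psi-g)+\sin^2\omega\,(c\cos\psi+g)\,(1,1),\\
2\mathcal E_{12}&=\sin\omega\,(c\sin\psi+2f\cos^2\omega-g').
\end{aligned}
$$

Convexity of the squared norm and (5.3) give $|\mathcal E|^2\le\cos^2\omega+C\alpha^2\sin^2\omega\le1$.

**Faces.** The function $F$ in (A.2) satisfies

$$
F+c\cos\psi=m\cos^2\omega+\big[c(1+\cos\psi)+g\cos\psi-g'\sin\psi\big]\sin^2\omega .
$$

Since $g\cos\psi\ge0$ and $g'\sin\psi\le0$, we get $F\cos\omega\ge\mathcal M-c\,n\cdot e_r$. Now (5.4) follows from (A.2) and $\mathcal E:S\le|S|$.

The points where $\phi$ is not differentiable cause no difficulty. On the set where $\psi$ equals a break point of $f$ or $g$, we have $\nabla\psi=0$ almost everywhere, so (A.2) holds with one-sided derivatives. On the set where $n=\pm e_\varphi$, the right-hand side of (5.4) vanishes almost everywhere, because $\operatorname{div}_\Gamma e_r=0$ there.

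**Edges.** Let $n(\tau)$, $0\le\tau\le\theta$, be the unit speed geodesic from $n_-$ to $n_+$. The pair $(\dot n(0),\dot n(\theta))$ equals $\pm(-\eta_-,\eta_+)$, and

$$
\frac d{d\tau}(\phi\cdot\dot n)=\mathcal E(\dot n,\dot n)\in[-1,1].
$$

This proves (5.5) for geodesics in general position, and by continuity for all geodesics.

**Equality.** On the faces of $\Omega_\alpha$ we have $\omega=0$, $m=0$ and $\mathcal E=\operatorname{diag}(-w',q)$. By (5.2), this matrix equals $S/|S|$. On the edge, $\phi=-\psi\,\xi_1$ with $\psi=\pm\alpha$, and the corresponding conormals are $\mp\xi_1$. The right-hand side of (5.5) is thus $2\alpha$. ∎

### 5.3. Minimality

**Theorem 5.3.** *Let $\alpha>0$ be sufficiently small. Then*

$$
\mathrm{TV}(\Omega_\alpha)\le\mathrm{TV}(\Omega)
$$

*for every piecewise smooth shape $\Omega$ such that $\Omega\triangle\Omega_\alpha$ is compactly contained in $\{|z|<z_1\}$. The inequality is strict if $\partial\Omega$ is of class $C^1$. The infimum over the smooth shapes in this class equals $\mathrm{TV}(\Omega_\alpha)$ and is not attained.*

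No symmetry and no topological type is prescribed for $\Omega$.

*Proof.* Let $\Gamma^*$ be the part of $\partial\Omega$ in the slab. Let $\mathcal F$ be the outward flux of $\phi$ through the two boundary circles of $\Gamma^*$. It is the same for all competitors. We claim that

$$
|n|_{TV(\Gamma^*)}\ge\mathcal F-4\pi c\,z_1+\int_{\Gamma^*}\frac{\mathcal M}r\,ds. \tag{5.6}
$$

Suppose first that $1/r$ is integrable on $\Gamma^*$. We multiply (5.4) by $\zeta(r)=\min\{1,(r/\varepsilon-1)_+\}$ and apply the divergence theorem on each face. The edge terms are controlled by (5.5). The term containing $\nabla\zeta$ is bounded by $C\int_{\Gamma^*\cap\{r<2\varepsilon\}}r^{-1}\,ds$, which tends to zero. Finally, the divergence theorem in space gives

$$
\int_{\Gamma^*}\zeta\,\frac{n\cdot e_r}r\,ds=\int_{\Omega\cap\{|z|<z_1\}}\frac{\zeta'(r)}r\,dx\le4\pi z_1 .
$$

Letting $\varepsilon\to0$ proves (5.6) in this case.

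In general, Fubini's theorem shows that $1/r$ becomes integrable after almost every horizontal translation of the axis. We apply the argument to the translated calibration and let the translation tend to zero. The flux is continuous under translation, and Fatou's lemma applies to the last term. This proves (5.6).

For $\Omega_\alpha$, every step is an equality and $\mathcal M=0$. Hence $\Omega_\alpha$ is a minimizer.

Suppose now that a competitor of class $C^1$ has the same value. By (5.6) and continuity, $\mathcal M=0$ on $\Gamma^*$ off the axis. By Lemma 5.1, the zero set of $\mathcal M$ on the sphere consists of three disjoint compact arcs: the two arcs $\{\omega=0,\ \alpha\le\pm\psi\le\alpha_1\}$ and the closed meridian $\{\psi=\pi\}$.

Remove the axis from $\Gamma^*$ and consider the component adjacent to the lower boundary circle. Its normal must stay in the arc $\{\omega=0,\ \alpha\le\psi\le\alpha_1\}$. This component is tangent to $e_\varphi$, so it is a surface of revolution. Its profile is a graph over $z$ with slope in $[-\tan\alpha_1,-\tan\alpha]$.

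The profile cannot reach the upper boundary circle, near which the slope is positive. It therefore ends on the axis in a tip at which the normal has no limit. This is a contradiction.

For the last statement, replace $\rho$ on $|z|<\varepsilon$ so that it becomes smooth and remains convex. The modified part contributes $2\pi\int(r^2\,d\psi^2+dz^2)^{1/2}$. As $\varepsilon\to0$, this tends to $4\pi\alpha$, which is the contribution of the edge. ∎

## 6. Conclusions and Outlook

Without a mesh, and for loss functions satisfying (1.3), the total variation of the normal treats edges according to their Gaussian curvature. A tangentially regular edge of a minimizer can be curved only where this curvature is negative, and convex minimizers have no edges. Saddle edges, on the other hand, can arise from smooth data.

Several questions remain open. Our results do not decide which straight edges and vertices occur in nonconvex minimizers. Theorem 5.3 concerns small angles and shapes prescribed outside a slab. We have not shown that $\Omega_\alpha$ is recovered exactly when this constraint is replaced by a volume fidelity term. Finally, Proposition 4.5 concerns inward convex perturbations. We expect, but have not proved, that denoising a cube rounds the middle of its edges at a scale exponentially small in $\beta^{-1/2}$.

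## Appendix A. Vector Fields on the Sphere

In the coordinates (5.1), the metric of $\mathcal S^2$ is $\cos^2\omega\,d\psi^2+d\omega^2$. Let $a$ and $b$ be functions of $(\psi,\omega)$, and put

$$
\phi=a\,\partial_\psi+b\,\partial_\omega=a\cos\omega\,\xi_1+b\,\xi_2 .
$$

The symmetrized covariant derivative $\mathcal E$ is half the Lie derivative of the metric along $\phi$. In the basis $\xi_1,\xi_2$ it has the entries

$$
\mathcal E_{11}=a_\psi-b\tan\omega,\qquad\mathcal E_{22}=b_\omega,\qquad2\mathcal E_{12}=a_\omega\cos\omega+\frac{b_\psi}{\cos\omega}. \tag{A.1}
$$

For fixed $n$, the field $\phi$ depends on $x$ only through $\varphi$. Differentiating $n\cdot e_\varphi=\sin\omega$ and $n\cdot e_z=\cos\omega\sin\psi$ gives $\partial_\varphi\omega=-\cos\psi$ and $\partial_\varphi\psi=-\tan\omega\sin\psi$. Moreover,

$$
\phi\cdot e_\varphi=b\cos\omega,\qquad \phi\cdot e_r=-a\cos\omega\sin\psi-b\sin\omega\cos\psi .
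$$

It follows that $r\operatorname{div}_x\phi=\partial_\varphi(\phi\cdot e_\varphi)+\phi\cdot e_r=-F\cos\omega$, with $F$ as defined below.

Since $\phi\cdot n=0$ for all $x$, the divergence of $\phi(\cdot,n)$ equals its tangential divergence in the plane $n^\perp$. On a surface with normal $n(x)$, the chain rule and the symmetry of $S$ therefore yield

$$
\operatorname{div}_\Gamma\big[\phi(x,n(x))\big]=\mathcal E:S-\frac{\cos\omega}r\,F,\qquad F:=a\sin\psi+b_\omega\cos\psi+b_\psi\tan\omega\sin\psi. \tag{A.2}
$$
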